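\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title{Optimal central limit theorems in total variation for Poisson fields on circles, spheres and tori}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when all the coefficients of a Poisson field in a frequency band are jointly Gaussian in total variation. For every band on the circle, on a sphere or on a torus, the distance is comparable to the sum of the Hilbert--Schmidt norms of the third and fourth cumulant tensors, truncated at one. The constants depend neither on the number of coefficients nor on the dimension of the manifold. We also find the limit of the distance in the critical regime. In particular, a superposition of $R$ randomly centred zonal harmonics of degree $\ell$ on $\mathbb{S}^2$, with $R$ the mean of a Poisson count, is at distance $2\Phi(\ell\sqrt{\log\ell}/(2\pi R))-1+o(1)$ from the Gaussian spherical harmonic. The nodal length is an asymptotically optimal statistic for telling the two apart.
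\end{abstract}

\noindent\textit{AMS Subject Classification - } 60F05, 60G60, 60G55, 60H07, 62E20

\section{Introduction}

\subsection{Motivations}

The Stein--Malliavin bounds of \cite{pstu,pz} are the usual tool for the Gaussian approximation of linear statistics of Poisson measures. They were applied to spherical needlet coefficients in \cite{dmp}, and to Mexican needlet coefficients on the circle by Durastanti \cite{dur}. For $d$ coefficients at scale $B^{-j}$ and intensity $R$, the bound of \cite{dur} is $d(B^{-j}R)^{-1/2}$ plus a covariance term, in a distance defined by smooth test functions.

The question behind these estimates is how many points are needed before the field, observed at a given frequency, can be replaced by a Gaussian field. It is asked explicitly by Bourguin, Durastanti, Marinucci and Todino \cite{bdmt} for Poisson superpositions of spherical eigenfunctions, in connection with Berry's random wave model. Using the multivariate fourth moment theorem of \cite{dvz}, they obtain upper bounds in smooth distances, and they leave the torus for further research. In the other direction, a dimension count shows that fewer than $2\ell+1$ waves with uniform centres cannot produce an exactly Gaussian harmonic of degree $\ell$, see \cite{gm}. Smooth distances do not control thresholding rules, tests or nodal sets when the dimension grows. Total variation controls all of them at once.

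Sharp results in total variation are known in other settings. For a single element of a Wiener chaos, Nourdin and Peccati \cite{npopt} proved that the distance to the normal law is comparable to the larger of the moduli of the third and fourth cumulants. In growing dimension, the critical profile for Wishart matrices was found in \cite{rr}. De and Kunisky \cite{dk} recently obtained the sharp thresholds for Gaussian Wishart tensors, following the Wasserstein bounds of \cite{mik}. Here we prove a counterpart of the theorem of \cite{npopt} for Poisson fields, in arbitrary dimension.

\subsection{Main results}

Let $Y$ be the standardized vector of the $d$ coefficients of a Poisson field of intensity $R$ in a frequency band. Let $\eps_3,\eps_4$ be the Hilbert--Schmidt norms of its third and fourth cumulant tensors, and let $Z$ be standard Gaussian in $\mathbb{R}^d$. Theorem \ref{thband} states that
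\[
\dtv(Y,Z)\asymp\min\{1,\eps_3+\eps_4\}.
\]
The frequencies may form any subset of an interval with bounded ratio of endpoints. The density of the points need only be measurable and bounded above and below. If $d/R\to0$, Theorem \ref{thprofile} gives
\[
\dtv(Y,Z)=2\Phi(\sigma/2)-1+o(1),\qquad \sigma^2=\frac{\eps_3^2}{6}+\frac{\eps_4^2}{24},
\]
where $\Phi$ is the standard normal distribution function. Both results rest on Theorem \ref{thgeneral}, a dimension-free bound for general smooth kernels, which also covers Mexican needlets. Proposition \ref{depoisson} treats samples of fixed size.

On the circle and on tori, $\eps_3$ and $\eps_4$ count additive relations among the frequencies. For spherical Poisson waves of degree $\ell$ the threshold turns out to be $R\asymp\ell\sqrt{\log\ell}$. For arithmetic Poisson waves it is the dimension of the eigenspace.

There are two difficulties. First, each point contributes a vector lying on a submanifold of $\mathbb{R}^d$, a curve in the case of the circle, and there may be barely more points than coefficients. We show that, after a small truncation, the law of the sum has a bounded Fisher information matrix and square integrable translates. Four independent copies of this law then absorb the Taylor remainder in Mecke's formula. Second, the truncation requires control of a random $d\times d$ matrix. Matrix Chernoff bounds need $R\gtrsim d\log d$, which is above both thresholds just mentioned. We prove instead a bound in terms of $\eps_4$, with no logarithm.

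Several ingredients are borrowed. Integration by parts by moving the points goes back at least to \cite{cp}, and the estimate for flows is Cruzeiro's \cite{cru}. Spreading derivatives over independent summands is a classical device, see for instance \cite{bcg}. Expansions of jumps along the Ornstein--Uhlenbeck semigroup are used in \cite{bonis}. We count outlying eigenvalues by the method of \cite{ht}; see \cite{bbvh} for its use in removing logarithms from matrix concentration bounds.

\subsection{Plan of the paper}

Section \ref{secprel} fixes the notation and Section \ref{secmain} states the results. Section \ref{secproofs} contains the proofs, followed by the auxiliary lemmas. Section \ref{secappl} treats Mexican needlets, Fourier coefficients and Poisson waves.

\section{Preliminary results}\label{secprel}

\subsection{Frequency bands}

Let $\mathbb{M}$ be the sphere $\mathbb{S}^m$ or the torus $\mathbb{T}^m=(\mathbb{R}/2\pi\mathbb{Z})^m$, $m\ge1$, with uniform probability measure $\rho$. The group $G=SO(m+1)$, respectively $G=\mathbb{T}^m$, acts transitively on it. Let $E_a$ be the generators of the rotations in the coordinate planes, respectively of the coordinate translations, so that $\sum_aE_a^2=\Delta$ on $\mathbb{M}$.

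Fix a \emph{scale} $\lambda>0$, with $\lambda^2\ge m-1$ in the spherical case, and put $D_a=E_a/\lambda$. We write $D^kf$ for the array $(D_{a_1}\cdots D_{a_k}f)$. The symbol $|\cdot|$ denotes the Euclidean (Hilbert--Schmidt) norm of any array, and $\|\cdot\|_{op}$ the operator norm. We give $G$ the bi-invariant metric for which the $D_a$ are orthonormal. The Killing form of $\mathfrak{so}(m+1)$ gives $|\ad u|^2=2(m-1)\lambda^{-2}|u|^2$, and $\ad u=0$ on the torus. Hence, on the Lie algebra of every power $G^n$,
\begin{equation}\label{ad}
|\ad u|\le2|u|.
\end{equation}

\begin{definition}
A band of ratio $b\ge1$ is a nonzero $G$-invariant space $\mathcal{H}$ of real functions spanned by eigenfunctions of $-\Delta$ with eigenvalues in $[\lambda^2/b^2,\lambda^2]$, for some $\lambda>0$.
\end{definition}

For a band we always use this $\lambda$ as the scale; on the sphere $\lambda^2\ge m$ holds automatically. An eigenspace is a band of ratio $1$. The standard needlets of one resolution level, with dilation parameter $B$, span a band of ratio $B^2$.

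\subsection{Poisson integrals and cumulant tensors}

Let $N$ be a Poisson measure on $\mathbb{M}$ with control $\mu=RF\rho$, where $F$ is a probability density with $0<M_0\le F\le M_\infty$. Put $\widetilde N=N-\mu$. Let $h=(h_1,\dots,h_d)$ be smooth real functions, orthonormal in $L^2(\mu)$, and set
\[
Y=\widetilde N(h),\qquad \kappa_k=\int h^{\otimes k}d\mu,\qquad
\eps_k^2=|\kappa_k|^2=\iint\ip{h(x)}{h(y)}^k\mu(dx)\mu(dy).
\]
For $k\ge2$, $\kappa_k$ is the $k$-th cumulant tensor of $Y$, and $\eps_2^2=d$. Total variation is invariant under invertible linear maps, so orthonormality is only a normalization. For complex $d\times d$ matrices $L_i$,
\begin{equation}\label{tensor}
\Big|\iint\prod_{i=1}^kh(x)^TL_ih(y)\,\mu(dx)\mu(dy)\Big|
=|\kappa_k^T(L_1\otimes\dots\otimes L_k)\kappa_k|\le\eps_k^2\prod_{i=1}^k\|L_i\|_{op}.
\end{equation}
We identify $N$ with its set of points. We use Mecke's formula and the Poincar\'e inequality (see \cite{lp}):
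\[
\E\sum_{x\in N}\Psi(x,N\setminus x)=\int\E\Psi(x,N)\,\mu(dx),\qquad
\operatorname{Var}\Psi(N)\le\E\int|\Psi(N\cup x)-\Psi(N)|^2\mu(dx).
\]

Let $Z$ be independent of $N$, with standard Gaussian law $\gamma$ on $\mathbb{R}^d$. Put
\[
Y^{(r)}=rY+\sqrt{1-r^2}\,Z,\qquad 0\le r\le1 .
\]
We write $\dtv(X,X')=\sup_A|\Prob(X\in A)-\Prob(X'\in A)|$. Since the passage from $Y$ to $Y^{(r)}$ preserves $\gamma$, we have $\dtv(Y^{(r)},Z)\le\dtv(Y,Z)$.

Let $I_k$ be the multiple Wiener--It\^o integral on $(\mathbb{R}^d,\gamma)$. Thus $I_k(e^{\otimes k})=H_k(\ip eZ)$ for unit vectors $e$, with $H_k$ the Hermite polynomial. We use the product formula, and the fact that the $L^p(\gamma)$ norms of polynomials of bounded degree are equivalent uniformly in $d$ (see \cite{npbook}). For a power series $\zeta(\xi)=\sum_k\ip{\zeta_k}{(i\xi)^{\otimes k}}$ with real symmetric coefficients, put
\[
I(\zeta)=\sum_kI_k(\zeta_k),\qquad [\zeta]_t^2=\sum_kk!\,t^{-k}|\zeta_k|^2 .
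\]
Then $\|I(\zeta)\|_{L^2(\gamma)}=[\zeta]_1$, and $I(\zeta)\gamma$ has Fourier transform $\zeta e^{-|\xi|^2/2}$. By scaling, $\zeta e^{-t|\xi|^2/2}$ is the Fourier transform of a signed measure whose density with respect to $\mathcal{N}(0,tI)$ has $L^2$ norm $[\zeta]_t$. The density of the convolution of two such measures is a conditional expectation of the product of their densities. Hence
\begin{equation}\label{submult}
[\zeta\zeta']_{t+t'}\le[\zeta]_t[\zeta']_{t'} .
\end{equation}

\section{Rates of convergence to Gaussianity in total variation}\label{secmain}

Let $N_0$ be a Poisson measure with control $\mu_0=R_0\rho$, where $R_0=M_0R/48$. Writing $f_e=\ip eh$, define
\[
\Lambda_-=\min_{|e|=1}\sum_{x\in N_0}|Df_e(x)|^2,\qquad
\Lambda_+=\max_{|e|=1}\sum_{x\in N_0}\sum_{k=0}^2|D^kf_e(x)|^2 .
\]
For $K\ge1$ put
\[
\alpha=\sup_x\sum_{k=0}^3|D^kh(x)|^2,\qquad
\delta=\Prob(\Lambda_-<1/K\ \text{ or }\ \Lambda_+>K).
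\]
The first result assumes no invariance.

\begin{theorem}\label{thgeneral}
There are $c,C>0$, depending only on $K$, such that if $\alpha\le c$ then for all $r\in[0,1]$
\[
\dtv(Y,Y^{(r)})\le C\big((\eps_3+\eps_4)\arccos r+\sqrt\delta\big).
\]
In particular, $\dtv(Y,Z)\le2C(\eps_3+\eps_4+\sqrt\delta)$.
\end{theorem}

For bands, the quantities $\alpha$ and $\delta$ disappear and the bound can be reversed.

\begin{theorem}\label{thband}
Let $h$ be an $L^2(\mu)$-orthonormal basis of a band of ratio $b$. There are $c,C>0$, depending only on $b,M_0,M_\infty$, such that for all $R>0$
\[
c\min\{1,\eps_3+\eps_4\}\le\dtv(Y,Z)\le C\min\{1,\eps_3+\eps_4\}.
\]
\end{theorem}

\begin{theorem}\label{thprofile}
Consider a sequence of models as in Theorem \ref{thband}, with $b,M_0,M_\infty$ fixed and $d/R\to0$. Put $\sigma^2=\eps_3^2/6+\eps_4^2/24$. Then
\[
\dtv(Y,Z)=2\Phi(\sigma/2)-1+o(1).
\]
If $\sigma\to s<\infty$, then $H=I_3(\kappa_3)/6+I_4(\kappa_4)/24$ converges in law to $\mathcal{N}(0,s^2)$ under $\gamma$. Moreover, the density $p$, with respect to $\gamma$, of the absolutely continuous part of the law of $Y$ satisfies $p-e^{H-s^2/2}\to0$ in $\gamma$-probability.
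\end{theorem}

\begin{remark}
The constants are uniform in $d$, $\lambda$ and $m$. They depend on $b$, so the theorems do not cover an unbounded number of resolution levels jointly.
\end{remark}

In \cite{dmp,dur} the passage to a sample of fixed size $n$ costs $dn^{-1/4}$ for Lipschitz test functions. For bands it is much cheaper, even in total variation.

\begin{proposition}\label{depoisson}
In the setting of Theorem \ref{thband}, let $F\equiv1$ and $R=n\in\mathbb{N}$. Let $Y'=\sum_{i=1}^nh(X_i)$, with $X_i$ independent and uniform. Then
\[
\dtv(Y',Y)\le C\,\frac dn\,(1+\eps_4^2).
\]
\end{proposition}

Since $d/n\le C\eps_4$ by Lemma \ref{lemband}, the upper bound of Theorem \ref{thband} holds for $Y'$. So does Theorem \ref{thprofile} when $\sigma$ is bounded.

\section{Proofs}\label{secproofs}

Constants $c,C$ depend only on the parameters allowed in the statement being proved.

\subsection{Proofs of the main results}

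\begin{proof}[Proof of Theorem \ref{thgeneral}]
We may assume $\delta\le1/2$. Split $N$ into four independent copies of $N_0$ and an independent Poisson measure with control $\mu-4\mu_0$. Let $W_i,\Xi_i,J_{i,w}$ be the variables that Lemma \ref{lemreg} attaches to the $i$-th copy, and put $\E'X=\E[W_1W_2W_3W_4X]$.

Let $g:\mathbb{R}^d\to\mathbb{R}^d$ be smooth, with bounded derivatives and $|g|\le1$. Apply Lemma \ref{lemreg}(d) to each copy and Mecke's formula to the fifth part, each time conditionally on the other parts. This gives
\[
\E'\ip Y{g(Y)}=\int\E'\ip h{g(Y+h)-g(Y)}\,d\mu+O(\sqrt\delta).
\]
With $\partial_h$ the derivative in the direction $h=h(x)$, Taylor's formula reads
\[
g(Y+h)-g(Y)=\partial_hg(Y)+\frac12\partial_h^2g(Y)+\frac12\int_0^1(1-t)^2\partial_h^3g(Y+th)\,dt .
\]
By orthonormality, the first term contributes $\E'\dv g(Y)$. In the other two we remove each derivative with Lemma \ref{lemreg}(b), using a different copy each time. We remove the translation with Lemma \ref{lemreg}(c), using the fourth copy. Thus
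\begin{align*}
\Big|\int\E'\ip h{\partial_h^2g(Y)}d\mu\Big|&\le\E\Big|\int h\,\ip h{\Xi_1}\ip h{\Xi_2}\,d\mu\Big|,\\
\Big|\int\E'\ip h{\partial_h^3g(Y+th)}d\mu\Big|&\le\E\Big|\int h\,\ip h{\Xi_1}\ip h{\Xi_2}\ip h{\Xi_3}J_{4,th}\,d\mu\Big|.
\end{align*}
Put $\Gamma=\E\,\Xi_1\Xi_1^T$, so that $\|\Gamma\|_{op}\le C$, and write $h'=h(y)$. By independence and (\ref{tensor}), the first vector on the right has second moment
\[
\iint\ip h{h'}(h^T\Gamma h')^2\,d\mu\,d\mu\le C\eps_3^2 .
\]
By H\"older's inequality and (\ref{tensor}), the second has second moment
\[
\iint\ip h{h'}(h^T\Gamma h')^3\,\E[J_{4,th}J_{4,th'}]\,d\mu\,d\mu
\le2\iint|\ip h{h'}|\,|h^T\Gamma h'|^3\,d\mu\,d\mu\le C\eps_4^2 .
\]
We have proved that
\begin{equation}\label{stein}
\big|\E'[\ip Y{g(Y)}-\dv g(Y)]\big|\le C(\eps_3+\eps_4+\sqrt\delta)\sup|g| .
\end{equation}

Let $\varphi\in C_c^\infty(\mathbb{R}^d)$ with $|\varphi|\le1$, and put $\varphi_r(y)=\E\varphi(ry+\sqrt{1-r^2}Z)$. Gaussian integration by parts gives
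\[
r\,\partial_r\varphi_r(y)=\ip y{\nabla\varphi_r(y)}-\dv\nabla\varphi_r(y),\qquad|\nabla\varphi_r|\le r/\sqrt{1-r^2}.
\]
Apply (\ref{stein}) to $g=\nabla\varphi_r/r$ and integrate in $r$ to get
\[
|\E'\varphi(Y)-\E'\varphi_r(Y)|\le C(\eps_3+\eps_4+\sqrt\delta)\arccos r .
\]
By Lemma \ref{lemreg}(a), replacing $\E'$ by $\E$ costs at most $8\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thband}]
The upper bound is trivial unless $\eps_4$ is small. In that case Lemma \ref{lemband} gives $\alpha+\sqrt\delta\le C\eps_4$, and Theorem \ref{thgeneral} applies.

For the lower bound, note that $|h(x)|^2\asymp d/R$ by Lemma \ref{lemband}. If $R\le1$, then $Y$ has an atom of mass at least $e^{-1}$. So let $R>1$.

Suppose first that $d/R$ exceeds a large constant. The product formula for Poisson integrals gives $|Y|^2-d=T+U$. Here $T=\widetilde N(|h|^2)$, and $U$ is the double integral of $\ip{h(x)}{h(y)}$, so $\E U^2=2d$. Moreover,
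\[
\E T^2\asymp d^2/R,\qquad\E T^4=3(\E T^2)^2+\int|h|^8d\mu\le C(\E T^2)^2 .
\]
The Paley--Zygmund inequality gives $\Prob(|T|\ge2cd/\sqrt R)\ge c$. By Chebyshev's inequality, each of $|U|$ and $\big||Z|^2-d\big|$ is at least $cd/\sqrt R$ with probability $O(R/d)$. The set $\{y:\big||y|^2-d\big|\ge cd/\sqrt R\}$ therefore shows that $\dtv(Y,Z)\ge c/2$.

Suppose now that $d/R$ is bounded. Put $\omega(r)=r^3\eps_3+r^4\eps_4$ and use Lemma \ref{lemexp}(a) with $n=2$ and $r$ small. Since $I(\bar a)$ has degree at most four, $\|I(\bar a)\|_{L^1(\gamma)}\ge c\,\omega(r)$. By (\ref{tail}) and (\ref{submult}),
\[
[a']_1\le Cr\,\omega(r),\qquad[a^2]_{1-r^2}\le[a]_{1/4}^2\le C\omega(r)^2 .
\]
Therefore
\[
2\dtv(Y,Z)\ge\|p_r-1\|_{L^1(\gamma)}\ge\omega(r)\big(c-Cr-C\omega(r)\big).
\]
Fix a small constant $r_1$ and choose $r\le r_1$ with $\omega(r)=\min\{r_1,\omega(r_1)\}$. Since $\omega(r_1)\ge r_1^4(\eps_3+\eps_4)$, the lower bound follows.
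\end{proof}

\begin{proof}[Proof of Theorem \ref{thprofile}]
Passing to subsequences, we may assume that $\eps_3$ and $\eps_4$ converge in $[0,\infty]$, and so $\sigma\to s\in[0,\infty]$. By Lemma \ref{lemband}, $\alpha\to0$.

Let $s<\infty$. Then $\delta\to0$ by Lemma \ref{lemband}. For fixed $r<1$, Theorem \ref{thgeneral} gives
\[
\limsup\|p-p_r\|_{L^1(\gamma)}\le2\limsup\dtv(Y,Y^{(r)})\le Cs\arccos r .
\]
Also $\|I(\bar a)-H\|_{L^2(\gamma)}\le(1-r^4)\sigma$. Apply Lemma \ref{lemexp}(b) and let $r\uparrow1$. All the assertions follow.

Let $s=\infty$. Given $s'\in(0,\infty)$, choose $r$ so that $\sigma_r=s'$, with $\sigma_r$ as in Lemma \ref{lemexp}. Then $r\to0$, and Lemma \ref{lemexp}(b) gives
\[
\dtv(Y,Z)\ge\dtv(Y^{(r)},Z)\to2\Phi(s'/2)-1 .
\]
Hence $\dtv(Y,Z)\to1$.
\end{proof}

\begin{remark}\label{rembounded}
The last step only needs $d/R$ to be bounded, because $r\to0$.
\end{remark}

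\begin{proof}[Proof of Proposition \ref{depoisson}]
By Lemma \ref{lemband} we may assume that $d/n$ is small and $\delta\le1/2$. It is then enough to prove the bound $C(d/n+\delta)$. Let $\nu$ be the law of $h(X_1)$, which is centred, and let $\|\cdot\|$ be the total variation norm of signed measures.

With probability at least $3/4$, $N_0$ has at most $n/12$ points. Hence there is $n_0\le n/12$ such that $\E[1-W\mid N_0(\mathbb{M})=n_0]\le2\delta$. Let $q$ be the law of $\widetilde N_0(h)$ weighted by $W$, under this conditioning. Then $\|\nu^{*n_0}-q\|\le2\delta$.

Expand a test function to second order; the linear term vanishes because $\nu$ is centred. Apply Lemma \ref{lemreg}(b) to two copies of $q$ and (c) to a third. By (\ref{tensor}) with $k=2$,
\[
\|(\nu-\delta_0)*q^{*3}\|\le\sup_{t\le1}\E\Big|\int\ip h{\Xi_1}\ip h{\Xi_2}J_{3,th}\,d\rho\Big|\le\frac{C\eps_2}n=\frac{C\sqrt d}n ,
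\]
where $\delta_0$ is the unit mass at the origin. For $k\ge n/2$ put $u_k=q^{*6}*\nu^{*(k-6n_0)}$, so that $\|u_k-\nu^{*k}\|\le12\delta$. The first differences of $(u_k)$ have norm at most $C\sqrt d/n$, and the second differences at most $Cd/n^2$. Thus
\[
\|u_k-u_n-(k-n)(u_{n+1}-u_n)\|\le C(k-n)^2d/n^2 .
\]
Now average over $k=N(\mathbb{M})$, using $\E(k-n)^2=n$, $\Prob(k<n/2)\le4/n$ and $|\E[(k-n)1_{k\ge n/2}]|\le2$.
\end{proof}

\subsection{Auxiliary results}

We view the $D_a$ as right-invariant vector fields on $G$, and write $D_{ia}$ for $D_a$ acting on the $i$-th factor of $G^n$. These fields preserve the Haar probability measure. For a vector field $u=\sum u_{ia}D_{ia}$, let $Du$ be the matrix of the derivatives of its components. Then $\dv u=\tr Du$.

\begin{lemma}\label{lemflow}
Let $u$ be a smooth vector field on $G^n$ with $|u|+|Du|\le1/4$ everywhere, and let $\E$ denote Haar expectation. Then $\E e^{t\dv u}\le2$ for $|t|\le2$. The image of Haar measure under the flow $\Theta_t$ of $u$ has a density $k_t$ with $\E k_t^2\le2$ for $0\le t\le1$.
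\end{lemma}

\begin{proof}
Put $w=tu$. In the right trivialization, the map $g\mapsto e^{w(g)}g$ has differential
\[
\mathrm{Ad}_{e^w}(I+L\,Dw),\qquad L=\int_0^1e^{-s\ad w}ds .
\]
Since $\ad w$ is skew-symmetric, $\|L\|_{op}\le1$, and $|L-I|\le|w|$ by (\ref{ad}). For $|X|\le1/2$, the series of the logarithm gives $\log\det(I+X)\ge\tr X-|X|^2$. So the Jacobian determinant is at least
\[
\exp(\dv w-|w||Dw|-|Dw|^2)\ge\exp(\dv w-1/4).
\]
The map is homotopic to the identity, so its Jacobian determinant has integral $1$. This proves the first claim.

Next, $k_t\circ\Theta_t=\exp(-\int_0^t\dv u\circ\Theta_s\,ds)$. By the inequalities of Jensen and Cauchy--Schwarz,
\[
\E k_t^2=\E[k_t\circ\Theta_t]\le\frac1t\int_0^t\E[e^{-t\dv u}k_s]\,ds\le\sqrt2\,\sup_{s\le1}(\E k_s^2)^{1/2}.
\]
The supremum is finite by compactness, and the second claim follows.
\end{proof}

\begin{lemma}\label{lemreg}
Assume $\alpha\le c(K)$ and $\delta\le1/2$, and let $S=\widetilde N_0(h)$. There are a weight $W=W(N_0)\in[0,1]$, random vectors $\Xi,V$, and variables $J_w$ depending continuously on $w$, $|w|^2\le\alpha$, with the following properties. For every bounded smooth $g$ with bounded derivatives,
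\begin{itemize}
\item[(a)] $\E(1-W)\le\delta$;
\item[(b)] $\E[W\nabla g(S)]=\E[\Xi\,g(S)]$ and $\|\E\,\Xi\Xi^T\|_{op}\le C$;
\item[(c)] $\E[Wg(S+w)]=\E[J_wg(S)]$ and $\E J_w^2\le2$;
\item[(d)] $\E[WSg(S)]=\int h\,\E[W(g(S+h)-g(S))]\,d\mu_0+\E[Vg(S)]$ and $\E|V|\le C\sqrt\delta$.
\end{itemize}
Here $C=C(K)$. Parts (b) and (c) also hold conditionally on $N_0(\mathbb{M})$.
\end{lemma}

\begin{proof}
Take $\alpha\le1/(2K)$ and $W=\chi_-(\Lambda_-)\chi_+(\Lambda_+)$. The function $\chi_-$ rises linearly from $0$ to $1$ on $[1/(4K),1/(2K)]$, and $\chi_+$ falls linearly from $1$ to $0$ on $[K,2K]$. Both are continuous and constant on either side of these intervals. Then (a) is clear.

\emph{A vector field that translates $S$.} Condition on $N_0(\mathbb{M})=n$. Write the points as $x_i=g_io$, with $o\in\mathbb{M}$ fixed and $(g_i)$ Haar distributed on $G^n$. If $W\equiv0$ on $G^n$, take $\Xi=0$ and $J_w=0$.

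For $|e|=1$, the array $(D^kf_e(x_i))_{i\le n,k\le2}$ is a $\sqrt\alpha$-Lipschitz function on $G^n$. Hence $\sqrt{\Lambda_\pm}$ are $1$-Lipschitz and $W$ is $C$-Lipschitz. Put $r_0=1/(16\sqrt K)$. Within distance $4r_0$ of $\{W>0\}$ we have $\Lambda_-\ge1/(16K)$ and $\Lambda_+\le4K$. Mollifying a function of the distance by convolution on $G^n$, we obtain a smooth $\chi:G^n\to[0,1]$ supported in that neighbourhood, equal to $1$ within distance $r_0$ of $\{W>0\}$, and with $|D\chi|\le1/r_0$.

Let $A$ be the differential of $S$, that is, the matrix with columns $D_ah(x_i)$. Then $\tau=AA^T$ satisfies $\Lambda_-I\le\tau\le\Lambda_+I$. For $w\in\mathbb{R}^d$ define
\[
u_w=\chi\,A^T\tau^{-1}w,\qquad\text{so that}\quad Au_w=\chi w .
\]
With $e=\tau^{-1}w$,
\[
D_{ia}(A^T\tau^{-1}w)=(I-A^T\tau^{-1}A)(D_{ia}A)^Te-A^T\tau^{-1}(D_{ia}A)A^Te .
\]
The matrix $I-A^T\tau^{-1}A$ is an orthogonal projection. Only the columns of $A$ belonging to $x_i$ depend on $g_i$, so
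\begin{align*}
\sum_{i,a}|(D_{ia}A)^Te|^2&=\sum_i|D^2f_e(x_i)|^2\le\Lambda_+|e|^2,\\
\sum_{i,a}|(D_{ia}A)A^Te|^2&\le\sum_i|D^2h(x_i)|^2|Df_e(x_i)|^2\le\alpha\Lambda_+|e|^2 .
\end{align*}
Consequently $|u_w|+|Du_w|\le C_1|w|$ on $G^n$, with $C_1$ depending only on $K$.

\emph{Proof of (b).} We have $W\partial_wg(S)=W\ip{u_w}{D(g\circ S)}$. Integration by parts gives the identity, with
\[
\ip w\Xi=-W\dv u_w-\ip{u_w}{DW}.
\]
The right side is linear in $w$. For $|w|=1/(4C_1)$, its second moment is bounded by Lemma \ref{lemflow}.

\emph{Proof of (c).} Assume $C_1\sqrt\alpha\le r_0$. Started from $\{W>0\}$, the flow of $u_w$ stays in $\{\chi=1\}$ up to time $1$. Hence $S\circ\Theta_1=S+w$ on $\{W>0\}$. Take $J_w=k_1\cdot(W\circ\Theta_{-1})$ and use Lemma \ref{lemflow}.

\emph{Proof of (d).} For $x\in N_0$ put $\nabla_x\Psi=\Psi(N_0)-\Psi(N_0\setminus x)$. Mecke's formula gives the identity, with
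\[
V=\sum_{x\in N_0}h(x)\nabla_xW,\qquad|V|^2\le\Lambda_+\sum_{x\in N_0}(\nabla_xW)^2 .
\]
Since $0\le\nabla_x\Lambda_\pm\le\alpha$, the vector $V$ vanishes outside the event defining $\delta$. It also vanishes when $\Lambda_+>2K+1$. Taking a maximizer $e$ for $\Lambda_+(N_0)$ shows that $\sum_x(\nabla_x\Lambda_+)^2\le\alpha\Lambda_+$. Mecke's formula and a minimizer for $\Lambda_-(N_0)$ give
\[
\E\sum_x(\nabla_x\Lambda_-)^2=\E\int\big(\Lambda_-(N_0\cup x)-\Lambda_-(N_0)\big)^2\mu_0(dx)\le\alpha\max_{|e|=1}\int|Df_e|^2d\mu_0 .
\]
The last integral is at most $2K+2$ by Chebyshev's inequality. Indeed, it is the mean of $N_0(|Df_e|^2)$. This variable has variance at most its mean, and it is at most $K$ with probability at least $1/2$.

Since $|\nabla_xW|\le C(\nabla_x\Lambda_-+\nabla_x\Lambda_+)$, we get $\E|V|^2\le C$. The Cauchy--Schwarz inequality then gives $\E|V|\le C\sqrt\delta$.
\end{proof}

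Now let $\mathcal{H}$ be a band, and let $v=(v_1,\dots,v_d)$ be an $L^2(\mu_0)$-orthonormal basis of it. Then $v(gx)=\pi(g)v(x)$ with $\pi(g)$ orthogonal, so $|v|$ is constant. Put
\[
\theta=|v|^2=\frac d{R_0},\qquad\bar\eps=\Big|\int v^{\otimes4}d\mu_0\Big|,\qquad\Sigma=\sum_{x\in N_0}v(x)v(x)^T .
\]

\begin{lemma}\label{lemmatrix}
There are absolute constants $c,C>0$ such that $\theta\le c$ implies
\[
\Prob(\|\Sigma-I\|_{op}>1/2)\le C\theta\bar\eps^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the expected number of eigenvalues of $\Sigma$ outside $[5/6,7/6]$ is at most $C\bar\eps^2$.} For $z\in\mathbb{C}$ with $y=\Im z>0$ put
\[
\mathcal{R}=(\Sigma-z)^{-1},\qquad\mathsf m=d^{-1}\E\tr\mathcal{R},\qquad q_x=v(x)^T\mathcal{R}v(x).
\]
By invariance the law of $q_x$ does not depend on $x$. Averaging over $x$ gives $\E q_x=\theta\mathsf m$. Since $\Sigma\ge0$, we have $\Im(zq_x)\ge0$ and $\Im(z\mathsf m)\ge0$. Thus $|1+q_x|$ and $|1+\theta\mathsf m|$ are at least $y/|z|$.

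Adding a point $x'$ changes $q_x$ by $-(v(x)^T\mathcal{R}v(x'))^2/(1+q_{x'})$. The Poincar\'e inequality and (\ref{tensor}), applied to $v$ and $\mu_0$, give
\[
R_0\,\E|q_x-\theta\mathsf m|^2\le\frac{|z|^2}{y^2}\,\E\iint|v(x)^T\mathcal{R}v(x')|^4\mu_0(dx)\mu_0(dx')\le\frac{|z|^2}{y^6}\,\bar\eps^2 .
\]
By Mecke's formula and the rank-one resolvent identity,
\[
d(1+z\mathsf m)=\E\tr\Sigma\mathcal{R}=R_0\,\E\frac{q_x}{1+q_x}
=\frac{d\,\mathsf m}{1+\theta\mathsf m}-R_0\,\E\frac{(q_x-\theta\mathsf m)^2}{(1+q_x)(1+\theta\mathsf m)^2}.
\]
So the polynomial $\mathcal{P}(w)=(1+zw)(1+\theta w)-w$ satisfies $d\,|\mathcal{P}(\mathsf m)|\le|z|^4y^{-8}\bar\eps^2$.

Let $\mathsf m_0$ be the Stieltjes transform of the Marchenko--Pastur law with ratio $\theta$, which is supported on $[(1-\sqrt\theta)^2,(1+\sqrt\theta)^2]$. It satisfies $\mathcal{P}(\mathsf m_0)=0$. Therefore
\[
\mathcal{P}(\mathsf m)=(\mathsf m-\mathsf m_0)(\theta z\mathsf m-1/\mathsf m_0).
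\]
As for any Stieltjes transform of a probability measure, $\Im(-1/\mathsf m_0)\ge y$. So the second factor has modulus at least $y$, and
\[
d\,|\mathsf m-\mathsf m_0|\le|z|^4y^{-9}\bar\eps^2 .
\]

Fix a smooth $\varphi:\mathbb{R}\to[0,1]$ supported in $[5/6,7/6]$ and equal to $1$ on $[0.9,1.1]$. For small $\theta$, the latter interval contains the Marchenko--Pastur support. Let $\tilde\varphi$ be a compactly supported almost analytic extension with $|\bar\partial\tilde\varphi|\le C|\Im z|^9$. The Helffer--Sj\"ostrand formula gives
\[
\E\tr(1-\varphi)(\Sigma)=\frac d\pi\Big|\int_{\mathbb{C}}\bar\partial\tilde\varphi\,(\mathsf m-\mathsf m_0)\Big|\le C\bar\eps^2 .
\]

\emph{Step 2: gaining the factor $\theta$.} Let $\Sigma_t$, $0\le t\le1$, be the same sum over an increasing family of Poisson measures with controls $t\mu_0$. Put $X_t=\Sigma_t-tI$, and let $P_t$ be its spectral projection on $\{|s|>1/6\}$. We claim that
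\begin{equation}\label{rank}
\E\tr P_t\le C\bar\eps^2 .
\end{equation}
For $t\ge1/12$, apply Step 1 to $\Sigma_t/t$, whose parameters are $\theta/t$ and $\bar\eps/t$. For $t<1/12$, monotonicity bounds $\tr P_t$ by the number of eigenvalues of $12\Sigma_{1/12}$ above $2$, and Step 1 applies again.

Let $\psi:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ on $[-1/3,1/3]$ and to $1$ outside $[-1/2,1/2]$. Since $\int vv^Td\mu_0=I$,
\begin{equation}\label{deriv}
\frac d{dt}\E\tr\psi(X_t)=\E\int\big[\tr\psi(X_t+vv^T)-\tr\psi(X_t)-v^T\psi'(X_t)v\big]d\mu_0 .
\end{equation}
Let $X'=X_t+svv^T$, $0\le s\le1$, have eigenvalues $\xi_i$ and unit eigenvectors $e_i$. Let $Q$ be its spectral projection on $\{|\xi|>1/3\}$. Then
\[
\Big|\frac{d^2}{ds^2}\tr\psi(X')\Big|=\Big|\sum_{i,j}\frac{\psi'(\xi_i)-\psi'(\xi_j)}{\xi_i-\xi_j}\ip v{e_i}^2\ip v{e_j}^2\Big|\le C\theta|Qv|^2 ,
\]
because the divided difference vanishes when $|\xi_i|,|\xi_j|\le1/3$.

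The matrix $T=Q(I-P_t)$ satisfies $X'T-TX_t=sQvv^T(I-P_t)$. Moreover $\|X'T\|_{op}\ge\|T\|_{op}/3$ and $\|TX_t\|_{op}\le\|T\|_{op}/6$. Hence $\|T\|_{op}\le6\sqrt\theta|Qv|$, and
\[
|Qv|\le|P_tv|+|Tv|\le|P_tv|+6\theta|Qv| .
\]
For $\theta\le1/12$ this gives $|Qv|\le2|P_tv|$. As $\int|P_tv|^2d\mu_0=\tr P_t$, Taylor's formula and (\ref{rank}) bound (\ref{deriv}) by $C\theta\bar\eps^2$. Integrating over $t$ gives $\E\tr\psi(\Sigma-I)\le C\theta\bar\eps^2$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lemband}
In the setting of Theorem \ref{thband}, $|h(x)|^2\asymp\alpha\asymp d/R$ for all $x$, and $d/R\le C\eps_4$. There is $K=K(b,M_0,M_\infty)$ such that $\delta\le C(d/R)\eps_4^2$ whenever $d/R\le c$.
\end{lemma}

\begin{proof}
The measures $\mu$ and $\mu_0$ are comparable, so $h=Lv$ with $\|L\|_{op},\|L^{-1}\|_{op}\le C$. By invariance, $D_av=\mathsf D_av$ for skew-symmetric matrices $\mathsf D_a$ with
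\[
b^{-2}I\le\sum_a\mathsf D_a^T\mathsf D_a\le I .
\]
Thus $|D^kv|^2\le\theta$ for all $k$, which proves the first claim.

Since $\ip{h(x)}{h(y)}^4\ge0$ and $\mu_0\le\mu$, we have $\bar\eps\le C|\int h^{\otimes4}d\mu_0|\le C\eps_4$. By the Cauchy--Schwarz inequality,
\[
d=\iint\ip{v(x)}{v(y)}^2\mu_0(dx)\mu_0(dy)\le R_0\bar\eps ,
\]
so $d/R\le C\eps_4$.

If $\|\Sigma-I\|_{op}\le1/2$, then for every $f\in\mathcal{H}$ the sum $\sum_{x\in N_0}f(x)^2$ lies between $\frac12\int f^2d\mu_0$ and $\frac32\int f^2d\mu_0$. Apply this to $f_e$ and to its derivatives, which all belong to $\mathcal{H}$. It gives $\Lambda_-\ge1/K$ and $\Lambda_+\le K$ for a suitable $K$. Lemma \ref{lemmatrix} completes the proof.
\end{proof}

The last lemma holds for any orthonormal $h$. For $0<r<1$, let $p_r$ be the density of $Y^{(r)}$ with respect to $\gamma$. Put
\[
a(\xi)=\sum_{k\ge3}\frac{r^k}{k!}\ip{\kappa_k}{(i\xi)^{\otimes k}}=\bar a(\xi)+a'(\xi),\qquad
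\sigma_r^2=[\bar a]_1^2=\frac{r^6\eps_3^2}6+\frac{r^8\eps_4^2}{24},
\]
where $\bar a$ consists of the terms with $k=3,4$. Let $\alpha_0=\sup|h|^2$. Since $\eps_k^2\le\alpha_0^{k-4}\eps_4^2$ for $k\ge4$,
\begin{equation}\label{tail}
[a']_t^2\le e^{1/t}\,r^2\alpha_0\,(r^4\eps_4)^2\qquad\text{if }r^2\alpha_0\le1 .
\end{equation}

\begin{lemma}\label{lemexp}
(a) For every $n\ge1$,
\[
\Big\|p_r-\sum_{k<n}\frac{I(a^k)}{k!}\Big\|_{L^1(\gamma)}\le\frac{[a^n]_{1-r^2}}{n!}.
\]
(b) Suppose that, along a sequence, $r$ stays bounded away from $1$, $r^2\alpha_0\to0$ and $\sigma_r\to s<\infty$. Then, under $\gamma$, $I(\bar a)\to\mathcal{N}(0,s^2)$ in law and $p_r-e^{I(\bar a)-s^2/2}\to0$ in probability. Moreover, $\dtv(Y^{(r)},Z)\to2\Phi(s/2)-1$.
\end{lemma}

\begin{proof}
(a) The characteristic function of $Y^{(r)}$ is $e^{a-|\xi|^2/2}$. By Taylor's formula, the signed measure to be estimated has Fourier transform
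\[
\int_0^1\frac{(1-t)^{n-1}}{(n-1)!}\;a^ne^{-(1-r^2)|\xi|^2/2}\;e^{ta-r^2|\xi|^2/2}\,dt .
\]
The last factor is a characteristic function. It belongs to a compensated Poisson integral of $rh$ with control $t\mu$, plus an independent $\mathcal{N}(0,(1-t)r^2I)$ vector. The middle factor is the transform of a measure of total variation norm at most $[a^n]_{1-r^2}$. This proves (a).

(b) We use contractions, as in \cite{nup}. The map $U\mapsto\ip U{h^{\otimes j}}\in L^2(\mu)$ has squared norm equal to the norm of the integral operator with kernel $\ip{h(x)}{h(y)}^j$. That norm is $1$ for $j=1$, and at most $\alpha_0^{j-1}$ for $j\ge2$ by Schur's test. So $\kappa_k$, viewed as a bilinear form in $j$ and $k-j$ indices with $0<j<k$, has operator norm at most $\alpha_0^{(k-2)/2}$.

It follows that the tensors $r^3\kappa_3$ and $r^4\kappa_4$ have bounded norms, and that all their contractions of positive order tend to zero. The only exceptions are the full contractions of each tensor with itself.

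Expand $I(\bar a)I(\bar a^k)$ by the product formula. The terms with no contraction give $I(\bar a^{k+1})$. The exceptional contractions give $k\sigma_r^2I(\bar a^{k-1})$. Every other term contains a vanishing contraction, and contracting it further with the remaining factors multiplies its norm by a bounded amount. Thus, in $L^2(\gamma)$,
\[
I(\bar a^{k+1})=I(\bar a)I(\bar a^k)-ks^2I(\bar a^{k-1})+o(1).
\]
This is the recursion of the polynomials $H_k(x;s^2)$ defined by $\sum_kt^kH_k(x;s^2)/k!=e^{tx-t^2s^2/2}$. By induction and the equivalence of norms, $I(\bar a^k)-H_k(I(\bar a);s^2)\to0$ in $L^2(\gamma)$. Since $I(\bar a^k)$ is centred for $k\ge1$, the moments of $I(\bar a)$ converge to those of $\mathcal{N}(0,s^2)$. In particular $[\bar a^n]_1^2\to n!\,s^{2n}$.

By (\ref{submult}) and (\ref{tail}), $[a^n-\bar a^n]_t\to0$ for all fixed $n$ and $t>0$. Also $[\bar a^n]_t\le t^{-2n}[\bar a^n]_1$ for $t\le1$, since $\bar a^n$ has degree at most $4n$. So (a) yields, with $C$ depending on $\sup r$,
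\[
\limsup\Big\|p_r-\sum_{k<n}\frac{H_k(I(\bar a);s^2)}{k!}\Big\|_{L^1(\gamma)}\le\frac{(Cs)^n}{\sqrt{n!}} .
\]
The generating series converges locally uniformly and $I(\bar a)$ is tight. Letting $n\to\infty$ gives the convergence in probability. Finally, with $\xi$ standard normal,
\[
\dtv(Y^{(r)},Z)=\int(1-p_r)_+\,d\gamma\to\E(1-e^{s\xi-s^2/2})_+=2\Phi(s/2)-1 .\qedhere
\]
\end{proof}

\section{Applications: needlets, Fourier coefficients and Poisson waves}\label{secappl}

\subsection{Mexican needlets on the circle}

Let $w_s(x)=x^se^{-x}$ with $s\in\mathbb{N}$, and let $Q_j\asymp B^j$ and $x_{jq}=2\pi q/Q_j$. Up to normalization, the Mexican needlets of \cite{dur} are
\[
\psi_{jq;s}(x)=\sum_{k\in\mathbb{Z}}w_s(B^{-2j}k^2)e^{ik(x-x_{jq})},\qquad q=1,\dots,Q_j .
\]

\begin{corollary}
Any $d$ of the coefficients $\widetilde N(\psi_{jq;s})$ are jointly within total variation distance $C\sqrt d\,(B^{-j}R)^{-1/2}$ of the Gaussian vector with the same covariance. The constant does not depend on $d$, $j$ or $R$.
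\end{corollary}

\begin{proof}
Take $\lambda=B^j$. A linear combination $f$ of the needlets has Fourier coefficients $w_s(B^{-2j}k^2)c_k$, with $c_k$ periodic of period $Q_j$. On each residue class modulo $Q_j$, the sum of $(1+|k|/\lambda)^3w_s(B^{-2j}k^2)$ is bounded. Each class also contains some $k\in[Q_j,2Q_j)$, where the weight is bounded below. Hence, with norms taken with respect to $\rho$,
\[
\|f\|_2\asymp\|Df\|_2\asymp\|D^2f\|_2,\qquad\|D^if\|_\infty^2\le CB^j\|f\|_2^2\quad(i\le3).
\]
For an orthonormal basis $h$ of the span of the chosen needlets, this gives $\alpha\le CB^j/R$, which we may assume small. The matrix Chernoff inequality \cite[Theorem 1.1]{tropp} gives $\delta\le2d\exp(-cB^{-j}R)$ for a suitable $K$. Finally, $\eps_3^2\le\alpha d$ and $\eps_4^2\le\alpha^2d$. Apply Theorem \ref{thgeneral}.
\end{proof}

\subsection{Fourier coefficients and arithmetic waves}

From now on $F\equiv1$. Let $A=-A$ be a nonempty subset of $\{k\in\mathbb{Z}^m:\lambda/b\le|k|\le\lambda\}$. Let $Y$ collect the standardized Fourier coefficients of $N$ with frequencies in $A$, so that $d=|A|$. Put
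\[
T_n(A)=\#\{(k_1,\dots,k_n)\in A^n:k_1+\dots+k_n=0\}.
\]
Here $\ip{h(x)}{h(y)}=R^{-1}\sum_{k\in A}e^{ik\cdot(x-y)}$, so $\eps_n^2=R^{2-n}T_n(A)$. Theorem \ref{thband} becomes the following statement.

\begin{corollary}
With constants depending only on $b$,
\[
\dtv(Y,Z)\asymp\min\Big\{1,\ \sqrt{\frac{T_3(A)}R}+\frac{\sqrt{T_4(A)}}R\Big\}.
\]
\end{corollary}

On the circle, the threshold is $R\asymp d^2$ for the frequencies $\ell\le|k|\le3\ell$. It is $R\asymp d^{3/2}$ for $\ell\le|k|<\ell+w$ with $w\le\ell$, where $T_3=0$. It is $R\asymp d$ when the positive frequencies have distinct pairwise sums.

For arithmetic Poisson waves on $\mathbb{T}^2$, $A$ is the set of lattice points on a circle centred at the origin. Then $T_3=0$, because $\mathbb{Z}^2$ contains no equilateral triangle. Also $T_4=3d^2-3d$, because two distinct circles meet in at most two points. Hence $\dtv(Y,Z)\asymp\min\{1,d/R\}$ for every eigenspace, with absolute constants.

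\subsection{Spherical Poisson waves}

Let $P_\ell$ be the Legendre polynomial. The Poisson wave of \cite{bdmt}, with $R$ the expected number of points on $\mathbb{S}^2$, is
\[
T_{\ell,R}(x)=\sqrt{\frac{2\ell+1}R}\sum_{\xi\in N}P_\ell(\ip x\xi).
\]
Let $f_\ell$ be the centred Gaussian field with the same covariance $P_\ell(\ip xy)$. Let $\mathcal{L}(f)$ denote the length of the zero set of $f$.

\begin{corollary}
Put $s_\ell=\ell\sqrt{\log\ell}/(\pi R)$. As $\ell\to\infty$, uniformly in $R>0$,
\[
\dtv(T_{\ell,R},f_\ell)=2\Phi(s_\ell/2)-1+o(1).
\]
If $s_\ell\to s<\infty$, then
\[
\frac{\mathcal{L}(T_{\ell,R})-\pi\sqrt{2\ell(\ell+1)}}{\sqrt{(\log\ell)/32}}\to\mathcal{N}(-s,1)\quad\text{in law}.
\]
If also $s>0$, the test that rejects $f_\ell$ in favour of $T_{\ell,R}$ when the nodal length is small is asymptotically most powerful at every level.
\end{corollary}

\begin{proof}
The two fields are the images of $Y$ and $Z$ under the same injective linear map, with $d=2\ell+1$. By the addition formula,
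\[
\eps_k^2=\frac{d^k}{2R^{k-2}}\int_{-1}^1P_\ell(t)^kdt .
\]
From \cite{mw} we have $\int_{-1}^1P_\ell^3=O(\ell^{-2})$ and $\int_0^1P_\ell^4\sim3\log\ell/(2\pi^2\ell^2)$. Thus $\eps_3^2=O(s_\ell/\sqrt{\log\ell})$ and $\eps_4^2/24\sim s_\ell^2$.

We argue along subsequences. If $s_\ell$ is bounded, then $d/R\to0$ and Theorem \ref{thprofile} applies. If $s_\ell\to\infty$ and $R\ge\ell/2$, Remark \ref{rembounded} applies. If $R<\ell/2$, there are at most $\ell$ points with probability tending to one. On that event $Y$ lies in a fixed set of dimension at most $2\ell<d$, so the distance tends to one. This proves the first assertion.

The nodal length of $f_\ell$ has mean $\pi\sqrt{2\ell(\ell+1)}$ and variance asymptotic to $(\log\ell)/32$, see \cite{wig}. Let $\widetilde{\mathcal{L}}$ be its standardization. By \cite{mrw}, the correlation between $\widetilde{\mathcal{L}}$ and $\int H_4(f_\ell)\,d\rho$ tends to $-1$. On the other hand,
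\[
I_4(\kappa_4)=\frac{d^2}R\int H_4(f_\ell)\,d\rho .
\]
Theorem \ref{thprofile} therefore gives $\log p=-s\widetilde{\mathcal{L}}-s^2/2+o(1)$ in $\gamma$-probability. Also $\widetilde{\mathcal{L}}\to\mathcal{N}(0,1)$ in law, by \cite{mrw}. Le Cam's first and third lemmas \cite[Chapter 6]{vdv} give the limit $\mathcal{N}(-s,1)$. The Neyman--Pearson lemma gives the last assertion.
\end{proof}

\end{document}
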